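# The Rollout Cost of Depth in Tabular Recursive Agent Swarms

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive agent swarm trains a deep worker only on rollouts that reach it. Passive sampling can therefore cost exponentially many rollouts in the delegation depth, and restarting from saved parent states has been proposed as a remedy. We determine what depth costs the best learner in a tabular model. The model has a known finite-state harness, $m$ unknown Bernoulli tools, depth limit $d$, fully observed trajectories, and a sufficiently large polynomial step limit per agent.

Up to logarithmic factors, the minimax number of rollouts for an $\varepsilon$-optimal team is $m/\varepsilon^2+md/\varepsilon$. If rollouts are collected in $T\ge m$ batches and $d\gtrsim\log m$, constant accuracy costs $\exp(\widetilde\Theta(md/T))$ rollouts, up to polynomial factors. The upper bounds use root starts only. The lower bounds hold even if the learner may restore any saved state, paying one rollout per continuation. With a larger step limit, a constant number of states and one unknown tool already force $\Omega(d/\log d)$ rollouts. Thus horizon-free learning, which is possible in tabular MDPs, fails once there is a call stack. All bounds count rollouts, not computation.

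## 1 Introduction

Recursive agents pass subproblems to children, who may delegate in turn (Gandhi et al., 2026). Anonymous (2026) observe that ancestors then control a worker's training data. For a fixed team, the cost of collecting this data can grow exponentially with depth. Their method, LACA, uses *controlled entry*: it restores a saved parent state and samples a fresh continuation. Under their exposure assumption, this removes depth from the collection cost. Both statements concern particular ways of sampling. *How much of the cost of depth remains for the best training procedure, and how much of that can saved states remove?*

Flat reinforcement learning suggests that none should remain. A tabular MDP with total reward at most one can be learned from a number of episodes that is independent of the horizon (Li et al., 2021; Zhang et al., 2022). A recursive team with finitely many local states is also described by a finite table.

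We show that the call stack changes the answer. Recursion lets a small harness compute successive digits of a tool's unknown success probability, using barely more tool calls than are statistically necessary. The harness can then grant deeper computation only to teams that have committed to the earlier digits. Each attempt teaches the learner only a few more. Saved states do not help, since they contain the old commitments.

Our contributions, all in the model of Section 3, are:

- We determine the minimax rollout cost up to logarithmic factors. It is linear in depth and is the same with or without controlled entry (Theorem 1).
- We determine, up to logarithmic factors in the exponent, how this cost grows when the number of batches is limited (Theorem 2).
- We show that no rollout bound can depend only on the number of local states and the accuracy (Theorem 3).

## 2 Related Work

**Recursive decision processes.** Our harness is a recursive MDP (Etessami & Yannakakis, 2015) with depth and step limits. Hahn et al. (2022) prove PAC learnability of recursive MDPs under properness and stack-height conditions. Yang et al. (2026) study how depth increases the computational power of recursive models. We know of no earlier matching bounds on the statistical cost of depth.

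**Horizon-free learning.** Jiang & Agarwal (2018) asked how sample complexity depends on the horizon. Li et al. (2021) removed the dependence for tabular MDPs, and Zhang et al. (2022) did so with polynomial dependence on the number of states. Bounds for structured models retain logarithms of the horizon that multiply the leading term (Zhou & Gu, 2022; Wang et al., 2024). Here the logarithm of the horizon is at least proportional to $d$, so these factors are polynomial in depth. Zhang et al. (2022) trace one such logarithm to the growth of visit counts and remove it by collecting initial samples. We use their observation. Our lower bound shows that, with a stack, the initial samples cannot be collected cheaply.

**Resets and batches.** Resets help in some function-approximation settings (Mhammedi et al., 2024) and are insufficient in others (Krishnamurthy et al., 2025; Li, 2026). Huang et al. (2022) bound the number of deployments needed in linear MDPs. Our lower bounds have no hidden state or function approximation.

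**Computing with coins.** Our construction uses rejection and paired flips in the manner of von Neumann (1951). Finite memory limits how well a bias can be tested (Hellman & Cover, 1970), and a stack enlarges the class of coins that can be simulated (Mossel & Peres, 2005). We additionally need the simulation to waste almost no flips. Lemma 1 is an elementary relative of Hellinger-process bounds (Kabanov et al., 1986) and the inequality of Davis (1970).

## 3 Problem Setting

**Harness.** A harness is a known finite set of local states, each of one of five types.

- At a *decision* state, the team chooses a successor.
- At a *chance* state, the successor has a known distribution.
- At a *tool* state, a specified coin $i\in[m]$ with unknown bias $p_i$ is flipped to choose between two successors.
- At a *call* state, a child starts in a specified state. The caller waits and then moves to a successor determined by the child's returned symbol.
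- At a *return* state, the agent returns a specified symbol. The root's symbol determines a reward in $[0,1]$.

The root has depth zero. A call made at depth $d$ is refused, and the caller moves to a specified successor. If any agent needs more than $L\ge2$ steps, the rollout is aborted with reward zero. A rollout therefore has at most $N=2L^{d+1}$ steps. An unknown transition with several outcomes can be written as a binary tree of coins.

**Teams and value.** A team is a possibly randomized rule mapping the history of the current rollout to decisions. Its expected reward from the root is $V(\pi)$. For a known compact class $\Pi$ of teams, let
$$\operatorname{gap}(\pi)=\max_{\pi'\in\Pi}V(\pi')-V(\pi).$$
Our upper bounds hold for every $\Pi$ and run only teams in $\Pi$. For example, $\Pi$ may restrict each agent to its own context. Our lower bounds let the learner run and output any team. They require only that $\Pi$ contain the deterministic teams whose decisions depend on the agent's depth and local state.

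**Entry and rounds.** The learner observes complete trajectories and outputs a team after at most $K$ rollouts. *Natural entry* starts at the root. *Controlled entry* may instead start at any previously visited configuration, including the whole stack and its step counters. Each continuation costs one rollout, as in LACA's accounting.

A *$T$-round learner* collects $T$ batches. It fixes the teams and starting points of each batch using earlier batches only. The case $T=K$ is unrestricted.

Throughout, $c$ and $C$ denote positive absolute constants, and
$$\beta=\ln\big(2mK\log_2(2KN)\big).$$
Depth enters $\beta$ only through $\log d$.

## 4 The Cost of Depth

### 4.1 Rollouts at Depth

**Theorem 1 (Minimax rollout cost).**

**(a)** *For every harness and $K\ge2$, Algorithm 1 uses natural entry and runs teams $\pi_1,\dots,\pi_K$ with*
$$\frac1K\,\mathbb E\sum_{k=1}^K\operatorname{gap}(\pi_k)\le C\log K\left(\sqrt{\frac{\beta m}{K}}+\frac{\beta m\log(KN)}{K}\right).$$

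**(b)** *Let $m,d,K\ge1$, $\lambda=\log(2mKd)$ and $L\ge C(m+d+\log K)$. There is a harness with $O(m\lambda)$ states on which every learner with $K$ rollouts, even with controlled entry, has for some $p$*
$$\mathbb E\operatorname{gap}(\widehat\pi)\ge c\min\left\{1,\ \sqrt{\frac mK}+\frac{md}{\lambda K}\right\}.$$

The learner in (a) outputs a uniformly chosen $\pi_k$. Since $\log N=O(d\log L)$, the bounds match up to logarithmic factors when $L$ is polynomial. For $\varepsilon$ below an absolute constant, the minimax number of rollouts is
$$\widetilde\Theta\left(\frac{m}{\varepsilon^2}+\frac{md}{\varepsilon}\right).$$
Depth becomes the main cost once it exceeds about $1/\varepsilon$.

**Result 1: the worst-case cost of depth is linear, with or without controlled entry.**

### 4.2 Rounds of Collection

**Theorem 2 (Rollouts versus rounds).**

**(a)** *Let $T\ge m$ and $\varepsilon\in(0,1]$. For every harness, Algorithm 2 uses natural entry and at most $T$ rounds, and has expected gap at most $\varepsilon$ whenever*
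$$K\ge C\,T\,(\beta m/\varepsilon)^5\,N^{1/\lfloor T/m\rfloor}.$$

**(b)** *Let $d\ge C\log(2m)$ and $L\ge Cmd$. There is a harness with $O(m\log(2md))$ states such that every $T$-round learner with controlled entry and expected gap below $1/4$ for all $p$ satisfies*
$$T\log_2(2K)\ge \frac{c\,md}{\log(2md)}.$$

For polynomial $L$ and constant accuracy, both parts give the exponent $md/T$ up to logarithmic factors. A polynomial rollout budget thus requires $\widetilde\Omega(md)$ rounds.

**Result 2: with few rounds, the worst-case cost is exponential in depth up to logarithms in the exponent, even with controlled entry.**

### 4.3 Harnesses of Constant Size

**Theorem 3 (No depth-free bound).** *The harnesses in Theorems 1(b) and 2(b) can be given $O(m)$ states if $L$ is sufficiently large in terms of $m,d,K$. In particular, there is an absolute constant $S_0$ with the following property. For every sufficiently large $d$, some harness with $S_0$ states, one unknown coin and some step limit $L$ requires $\Omega(d/\log d)$ rollouts to achieve expected gap below $1/4$ for all $p$. This holds with controlled entry.*

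At $d=0$, a harness is a time-homogeneous tabular MDP. Zhang et al. (2022) then give a bound depending only on its size and the accuracy, for every $L$. Theorem 3 shows that no such bound extends to recursion.

## 5 Learning with Natural Entry

**Uncertainty of a team.** Let $\nu_i$ be one plus the number of flips of coin $i$ observed so far. Let $\widehat p_i$ be the empirical mean of its first $2^{\lfloor\log_2(\nu_i-1)\rfloor}$ flips, or $1/2$ if there are none. For a trajectory $\tau$ containing $n_i(\tau)$ flips of coin $i$, put
$$X(\tau)=\beta\sum_i\frac{n_i(\tau)}{\nu_i},\qquad f(x)=\min\{1,\sqrt x\}.$$
Let $u(\pi)$ and $\widehat u(\pi)$ be the expectations of $f(X)$ under team $\pi$ with biases $p$ and $\widehat p$. Let $\widehat V$ denote value under $\widehat p$.

**Algorithm 1.** Before each rollout, update $\nu$ and $\widehat p$. Run a maximizer of $\widehat V+8\widehat u$ over $\Pi$.

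**Algorithm 2.** In each round, stop if $\max_\Pi\widehat u\le\varepsilon/20$. Otherwise run a maximizer of $\widehat u$ for $\lfloor K/T\rfloor$ rollouts and update. On stopping, or after round $T$, output a maximizer of $\widehat V$.

**Why depth is additive.** The usual counting argument gives a term $\sqrt{mK\log N}$, which would put depth in the leading order. We use a further consequence of optimism: a team chosen later was also available earlier. Had it been very uncertain then, an uncertain team would have been chosen then too. This limits how often later rollouts can flip far more coins than earlier ones. It requires the square root to be inside the expectation defining $u$.

## 6 A Harness That Hides Digits

**Parameters.** Fix an integer $\ell\ge3$ and $q\in(0,1]$. Put
$$R=2^{\ell-1},\qquad \eta=1/d,\qquad J=\lfloor(d-1)/\ell\rfloor,$$
and assume $J\ge1$. Coins take values $\pm1$. Coin $i$ has log-odds
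$$x_i=\eta\sum_{j=0}^{J-1}b_{i,j}R^{-j},\qquad b_{i,j}\in\{-1,+1\}.$$
An agent's *height* is $d$ minus its depth. A height is *marked* if it is a multiple of $\ell$. Local states carry the coin index and the height modulo $\ell$. An agent recognizes height zero by a refused call.

**Reading digits.** The procedure $\mathrm{Bit}(s)$, for $s\in\{-1,0,1\}$, has no decision states.

- *At an unmarked height,* call $\mathrm{Bit}(s)$ twice. If the results agree, return their value. Otherwise repeat.
- *At a marked height,* first obtain a *sample* $z$. At height zero, $z$ is a flip of the coin. At a positive height, call $\mathrm{Bit}(0)$ to get $\sigma$, then call $\mathrm{Bit}(\sigma)$ to get $z$. If $z\ne s$, return $z$. If $z=s$, return it with probability $e^{-\eta}$, and otherwise repeat.

An unmarked level doubles the log-odds, and a marked level subtracts $\eta s$. A call to $\mathrm{Bit}(0)$ made from height $(j+1)\ell$ is a *reading* of digit $j$. It returns $b_{i,j}$ with overwhelming probability. The following call to $\mathrm{Bit}(\sigma)$ removes that digit and exposes the next.

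Doubling small log-odds takes about four calls, which is statistically lossless. The digit is read once and then passed down through a whole block of levels, so reading it adds little cost.

**Committing to digits.** The procedure $\mathrm{Guess}$ acts as follows.

- *At an unmarked height,* call $\mathrm{Guess}$ and return its result.
- *At height $(j+1)\ell$,* the team chooses $g_j\in\{-1,+1\}$. Then call $\mathrm{Guess}$, and return failure if it fails. Otherwise perform *test $j$*: read digit $j$, and return success exactly when the reading equals $g_j$.
- *At height zero,* return success with probability $q$. We call this step the *gate*.

All guesses are on the stack before the gate. Tests follow in the order $0,1,\dots$, until one fails.

**Two roots.** The *sampling root* draws $i$ uniformly and calls $\mathrm{Guess}$ for coin $i$. The *serial root* uses $q=1$ and calls $\mathrm{Guess}$ for coins $1,\dots,m$, stopping at the first failure. The reward is one if no call fails and zero otherwise. Either harness has $O(m\ell)$ states.

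## 7 Conclusion

In tabular recursive teams, the worst-case rollout cost is linear in depth when the learner can adapt freely. It is nearly exponential when the learner has few rounds. Controlled entry changes neither law. This is consistent with the fixed-team analysis of Anonymous (2026): a saved state gives access to a worker under the ancestors' old decisions, while learning may require access under new ones.

These are worst-case statements, and they leave room for large gains from controlled entry on particular tasks. The hard rollouts can contain exponentially many calls in $d$. The algorithms require planning over $\Pi$, which we do not claim is efficient. The optimal cost measured in individual steps, and under function approximation, is not determined here.

## A Proofs of the Upper Bounds

### A.1 Supporting Lemmas

Write $H^2(a,a')=1-\sqrt{aa'}-\sqrt{(1-a)(1-a')}$.

**Lemma 1 (Trajectory perturbation).** *Suppose $H^2(p_i,p_i')\le w_i$ with $w_i>0$. Fix a team, let $P,P'$ be its trajectory laws under $p,p'$, and let $X=\sum_iw_in_i$. Then $\mathrm{TV}(P,P')\le7\,\mathbb E_Pf(X)$.*

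*Proof.* The *running weight* of a flip is the sum of the weights of all flips up to and including it. It is known before that flip's outcome. For an integer $r\le0$, let $P_r$ use $p$ on flips of running weight at most $4^r$ and $p'$ on the others. Then $P_r=P'$ for sufficiently negative $r$, and $\mathrm{TV}(P,P_0)\le P(X>1)$.

The laws $P$, $P_r$ and $P_{r-1}$ agree until the first flip of running weight above $4^{r-1}$. Such a flip occurs with probability $P(X>4^{r-1})$. From there, $P_r$ and $P_{r-1}$ differ only on flips of total weight at most $4^r$ along every path.

The Hellinger affinity of the two continuations is at least $1-4^r$. This follows by backward induction from $(1-w)(1-(x-w))\ge1-x$, for $0\le w\le x\le1$. Their total variation distance is therefore at most $\sqrt2\,2^r$. Summing gives
$$\mathrm{TV}(P,P')\le\mathbb E_P\Big[\mathbf 1\{X>1\}+\sqrt2\sum_{r\le0}2^r\,\mathbf 1\{2^r<2\sqrt X\}\Big]\le(1+4\sqrt2)\,\mathbb E_Pf(X).\qquad\square$$

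Call the estimates *accurate* if $H^2(p_i,\widehat p_i)\le\beta/\nu_i$ for all $i$.

**Lemma 2 (Confidence).** *With probability at least $1-1/K$, the estimates are always accurate. Whenever they are, every team satisfies*
$$|V-\widehat V|\le7\min\{u,\widehat u\},\qquad u\le8\widehat u,\qquad\widehat u\le8u.$$

*Proof.* The successive flips of each coin are i.i.d. By Chernoff's bound, the mean $\bar p$ of the first $n$ flips has $\mathrm{kl}(\bar p\|p_i)\le\beta/n$, except with probability $2e^{-\beta}$. Take a union bound over the $m$ coins and the at most $\log_2(2KN)$ powers of two $n\le KN$.

The sample size in use satisfies $2n\ge\nu_i$, and $H^2\le\mathrm{kl}/2$. This gives accuracy. For an unobserved coin, use $H^2\le1\le\beta$. The remaining claims follow from Lemma 1 in both directions, since the reward and $f(X)$ lie in $[0,1]$. $\square$

### A.2 Proof of Theorem 1(a)

A subscript $k$ denotes a quantity computed before rollout $k$, whose trajectory is $\tau_k$. Put $r_k=u_k(\pi_k)$. Rollouts with inaccurate estimates contribute at most one to the expected sum of gaps.

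For an accurate rollout, Lemma 2 gives
$$V+u_k/8\le\widehat V_k+8\widehat u_k\le V+71u_k.$$
Thus every $\pi\in\Pi$ satisfies
$$V(\pi)+u_k(\pi)/8\le V(\pi_k)+71r_k.$$
Taking $\pi$ optimal gives $\operatorname{gap}(\pi_k)\le71r_k$. Taking $\pi=\pi_l$ for another accurate rollout $l$ gives
$$u_k(\pi_l)\le8\big(71r_k+\operatorname{gap}(\pi_l)\big)\le568(r_k+r_l).\tag{1}$$

Fix an integer $0\le s<\lceil\log_2K\rceil$. Let $I$ be the set of accurate rollouts with $2^{-s-1}<r_l\le2^{-s}$, and let $k$ be its first element. Whether $l\in I$, and in that case the value of $k$, is known before rollout $l$. Hence
$$Y:=\mathbb E\sum_{l\in I}r_l=\mathbb E\sum_{l\in I}f(X_l(\tau_l)).$$
Call $l\in I$ *long* if $X_k(\tau_l)>1$, and *short* otherwise. Since $r_k<2r_l$, (1) bounds the conditional probability that $l$ is long by $1704r_l$. The expected number of long rollouts is thus at most $1704Y$.

**Long rollouts.** We have $\min\{1,x\}\le2\ln(1+x)$ and $\nu_{l+1,i}=\nu_{l,i}+n_i(\tau_l)$. Telescoping gives
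$$\sum_{l=1}^Kf(X_l(\tau_l))^2\le\beta\sum_{i,l}\min\Big\{1,\frac{n_i(\tau_l)}{\nu_{l,i}}\Big\}\le D:=2\beta m\ln(1+KN).$$
By Cauchy–Schwarz, long rollouts contribute at most $\sqrt{1704YD}$ to $Y$.

**Short rollouts.** For short $l$, put $a_{l,i}=n_i(\tau_l)/\nu_{k,i}\le1$. Then
$$\nu_{l,i}\ge\nu_{k,i}\Big(1+\sum_{\text{short }l'<l}a_{l',i}\Big).$$
The same telescoping now gives
$$\sum_{\text{short }l}X_l(\tau_l)\le D_0:=2\beta m\ln(1+K).$$
Short rollouts therefore contribute at most $\mathbb E\sqrt{D_0|I|}$.

Combining the two cases and solving for $Y$ yields
$$Y\le2\,\mathbb E\sqrt{D_0|I|}+1704D.$$
Accurate rollouts outside all these sets have $r_l\le1/K$. Summing over $s$ and applying Cauchy–Schwarz gives
$$\mathbb E\sum_{l\text{ accurate}}r_l\le1+2\sqrt{D_0K\lceil\log_2K\rceil}+1704D\lceil\log_2K\rceil.$$
Multiplying by 71 proves the claim. $\square$

### A.3 Proof of Theorem 2(a)

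Put $B=\lfloor K/T\rfloor$, $t=\lfloor T/m\rfloor$ and $\gamma=\varepsilon^2/(320^2\beta m)$.

Consider a round with accurate estimates in which the algorithm does not stop. Its team has $u\ge\varepsilon/160$, so $\sqrt X>\varepsilon/320$ with probability at least $\varepsilon/320$. Some coin $i$ therefore satisfies
$$\Pr(n_i>\gamma\nu_i)\ge\frac{\varepsilon}{320m}.$$
Call this coin the *witness*. Since $n_i\le N$, a witness has $\nu_i<N/\gamma$.

By Chernoff's bound, at least $B\varepsilon/(640m)$ rollouts of the batch have $n_i>\gamma\nu_i$, except with probability $\exp(-B\varepsilon/(2560m))\le K^{-2}$. The count $\nu_i$ then grows by a factor of at least
$$\frac{B\varepsilon\gamma}{640m}\ge(N/\gamma)^{1/t}.$$
Both numerical bounds follow from the hypothesis on $K$ when $C$ is large.

Outside an event of probability $2/K$, each coin is thus a witness at most $t$ times. After at most $mt\le T$ rounds, $\max_\Pi\widehat u\le\varepsilon/20$. Lemma 2 then bounds the gap of the output by $14\varepsilon/20$. Finally, $2/K\le0.3\varepsilon$. $\square$

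## B Proofs of the Lower Bounds

Fix a learner with controlled entry, $K$ rollouts and $T$ rounds, and either root from Section 6. Draw the digits $b$ independently and uniformly. Assume $J\ge1$, $q\ge1/(12K)$, and, for an integer $\Lambda\ge1$,
$$R\ge10d\big(T\ln(1000K)+d+\ln m\big),\qquad R^\Lambda\ge1000mK,\qquad L\ge C(m+d+\log K).\tag{2}$$
Note that $d\ge4$ and $R\ge10d^2$.

We compare the actual experiment with two others.

- In the **corrected** experiment, the result of every reading is overwritten by the true digit. A reading whose result changes is a *misreading*.
- The **ideal** experiment is corrected, and flips of coin $i$ during test $j$ use the truncated log-odds $\eta\sum_{r\le j+\Lambda}b_{i,r}R^{-r}$. Digits with $r\ge J$ count as zero.

Transcripts record both the returned and the overwritten results, as well as the learner's output. On transcripts that cannot actually occur, extend the learner arbitrarily, without access to $b$.

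### B.1 Accuracy and Cost of a Test

**Lemma 3.** *In the corrected and ideal experiments:*

1. *A newly started reading is a misreading with probability at most $e^{-R/(2d)}$.*
2. *From any configuration, a rollout makes at most $6e^3dR^{2j+2}$ flips in expectation in test $j$ of a given coin.*

*Proof.* Ignore the step limit, which only stops rollouts earlier. Fix the coin and the test $j$. Let $y_r=\eta\sum_{v\ge r}b_vR^{r-v}$, where $v$ ranges over the digits in use. For $r\le j$,
$$b_ry_r\ge\eta/2,\qquad y_{r+1}=R(y_r-\eta b_r).$$

We claim that a sample at height $r\ell$ has log-odds $y_r$. This is true for $r=0$. If it is true for $r$, then $\mathrm{Bit}(s)$ at height $r\ell$ has log-odds $y_r-\eta s$. Each of the next $\ell-1$ levels doubles them. At height $(r+1)\ell-1$, $\mathrm{Bit}(b_r)$ thus has log-odds $y_{r+1}$, which proves the claim. At that height $\mathrm{Bit}(0)$ has log-odds $Ry_r$, which proves part 1.

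Let $t_r$ be the expected number of flips per sample at height $r\ell$, so $t_0=1$. A marked agent takes at most $e^\eta$ samples in expectation, and exactly one if $s=0$. An unmarked agent whose children have log-odds $a$ makes
$$\frac4{1+\tanh^2(a/2)}\le4$$
calls in expectation. For $a\ne0$ this equals $2\tanh(a)/\tanh(a/2)$.

By Wald's identity, $\mathrm{Bit}(b_r)$ at height $(r+1)\ell-1$ costs at most $R^2e^\eta t_r$ flips. For $\mathrm{Bit}(0)$ the product over levels telescopes, giving
$$R\,\frac{\tanh(Ry_r/2)}{\tanh(y_r/2)}\,t_r\le\frac{R\,t_r}{\tanh(\eta/4)}\le5Rd\,t_r.$$
Consequently
$$t_{r+1}\le R^2(e^{1/d}+5d/R)\,t_r\le R^2e^{2/d}t_r,$$
and so $t_r\le e^2R^{2r}$. Every new call within test $j$ therefore costs at most $e^3R^{2j+2}$ flips in expectation.

A configuration holds at most $d$ $\mathrm{Bit}$ agents. Each makes at most two more calls or flips in its current iteration, and at most four in expectation afterwards. This proves part 2. $\square$

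### B.2 Comparing the Experiments

**Lemma 4.** *Put $\delta=(1000K)^{-T}$.*

1. *For every $b$ and every team, a corrected rollout from the root contains a misreading with probability at most $\delta$. It is aborted with probability at most $1/(1000K)$.*
2. *The joint laws of $b$ and the transcript in the actual and ideal experiments are within total variation distance $0.02$.*

*Proof.* Each $\mathrm{Bit}$ agent makes at most four calls in expectation. A rollout therefore has at most $1+m(d+d4^d)\le m8^d$ agents in expectation. By Lemma 3 and (2), a misreading has probability at most
$$m8^de^{-R/(2d)}\le\delta/8.$$
Each loop iteration takes $O(1)$ steps and ends its loop with probability at least $1/2$. The root takes $O(m)$ steps. The condition on $L$ now gives the abort bound by a union bound.

**Actual versus corrected.** These experiments can be coupled to agree until the first misreading. We must show that restoring favourable states cannot produce one.

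Fix $b$, and regard a configuration as including the path that led to it. Let $\Phi$ be the largest probability, over teams, that this path contains a misreading once continued in the corrected experiment. Then $\Phi\le\delta$ at the root, and $\Phi=1$ after a misreading. Along any rollout, $\Phi$ is a nonnegative supermartingale.

By Ville's inequality, a rollout raises $\Phi$ above $100K$ times its starting value with probability at most $1/(100K)$. With probability at least $0.99$, no rollout does so. Starting points come from earlier rounds, so every visited configuration then has
$$\Phi\le(100K)^T\delta<1.$$
On this event no misreading occurs.

**Corrected versus ideal.** Coins with log-odds $a$ and $a'$ have KL divergence at most $(a-a')^2/8$. In test $j$, truncation changes the log-odds by at most $2\eta R^{-j-\Lambda-1}$. A rollout enters at most $mJ$ tests. The chain rule and Lemma 3 give
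$$\mathrm{KL}(\text{ideal}\,\|\,\text{corrected})\le K\cdot mJ\cdot3e^3d\eta^2R^{-2\Lambda}\le61\,mKR^{-2\Lambda}<10^{-4}.$$
Pinsker's inequality bounds the distance by $0.01$. $\square$

### B.3 Exposed Digits

Work in the ideal experiment. Whenever a gate is passed, *expose* the digits of that coin in order, up to $\Lambda$ places beyond the first wrong guess on the stack. Expose all its digits if no guess is wrong. Exposure is only a device of the analysis.

Every continuation from this passage, including a restored one, runs tests of that coin only up to the first wrong guess. Test $j$ depends only on digits up to $j+\Lambda$. Steps outside tests do not depend on $b$. Thus the law of every step depends only on exposed digits, and exposure follows a stopping rule. By induction:

> Given the transcript and the exposed digits, the unexposed digits are independent and uniform. (3)

Let the *final coin* be coin $m$ for the serial root, and an independent uniformly drawn coin for the sampling root.

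**Lemma 5.** *Suppose that, in the ideal experiment, the last digit of the final coin is exposed with probability at most $1/4$. Then the actual learner has $\mathbb E\operatorname{gap}(\widehat\pi)\ge q/4$.*

*Proof.* Let $\rho(b,\pi)$ be the probability that a corrected root rollout of $\pi$ reaches the gate of the final coin with all its guesses right. By Lemma 4, $V(\pi)\le q\rho(b,\pi)+\delta$.

Nothing in that rollout before this gate depends on the final coin's last digit. By (3), an unexposed last digit is guessed correctly with probability at most $1/2$. Hence
$$\mathbb E\rho(b,\widehat\pi)\le\tfrac14+\tfrac34\cdot\tfrac12=\tfrac58$$
in the ideal experiment. Lemma 4 gives the bound $0.645$ in the actual one.

The team that guesses $b_{i,j}$ at height $(j+1)\ell$ belongs to $\Pi$. Its value is at least $q-\delta-1/(1000K)$. Since $\delta\le1/(1000K)\le0.012q$, the expected gap is at least $(1-0.645-0.036)q\ge q/4$. $\square$

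### B.4 Proof of Theorem 1(b)

**The depth term.** Use the sampling root, with $T=K$ and $\Lambda=1$. Take the least $\ell$ with $R\ge(1000mKd)^2$. Then $\ell=O(\lambda)$, and (2) holds. Suppose $J\ge1$, and set
$$q=\min\{1,\ mJ/(12K)\}.$$

Each rollout draws the gate at most once, wherever it starts. The expected number of passages is therefore at most $qK$. By (3), at each passage the guesses match the next $v$ unexposed digits with probability at most $2^{-v}$. A passage thus exposes at most three new digits in expectation: one matched digit, one mismatch and one further digit.

At most $3qK\le mJ/4$ digits are exposed in expectation. The expected fraction of fully exposed coins is at most $1/4$. Lemma 5 and $J\ge d/(2\ell)$ give, for some $b$,
$$\mathbb E\operatorname{gap}(\widehat\pi)\ge\tfrac14\min\{1,\ md/(24\ell K)\}.\tag{4}$$

**The statistical term.** This is the standard bandit argument. Put $\Delta=\frac18\min\{1,\sqrt{m/K}\}$. The root either flips one of the $m$ coins for its reward, or takes a known reward $1/2+\Delta$.

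When all coins are fair, some coin is flipped at most $K/m$ times in expectation, with or without restoring. Raising its bias to $1/2+2\Delta$ changes the transcript law by KL divergence at most $16\Delta^2K/m\le1/4$. The two laws are therefore within total variation distance $1/2$. In the first instance, flipping a coin loses $\Delta$. In the second, taking the known reward loses $\Delta$. One of the two expected gaps is at least $\Delta/4$.

Use whichever harness gives the larger bound. If $J=0$, then $d\le\ell$ and $md/(\lambda K)=O(m/K)$, so the statistical term alone suffices. $\square$

### B.5 Proof of Theorem 2(b)

Use the serial root, and take the least $\ell$ with $R\ge1000md^2$. The hypothesis on $d$ ensures $J\ge1$, so $J\ge d/(2\ell)$. It suffices to prove that the expected gap is at least $1/4$ whenever
$$20\,T\log_2(2K)\le mJ.\tag{5}$$
Under (5), $T\ln(1000K)\le md$. With $\Lambda=1+\lceil\log_2K\rceil$ and $L\ge Cmd$, all of (2) holds.

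List the $mJ$ digits coin by coin. A coin's gate is reached only after all guesses for earlier coins were right. The exposed digits therefore form a prefix of this list.

Condition on the transcript and the exposed digits at the start of a round. Consider any one rollout of that round as though it were run first, which does not change its law. At each of its passages, (3) shows that the guesses are independent of the digits still unexposed. The probability that its passages match the first $v$ previously unexposed digits is thus at most $2^{-v}$.

By a union bound, the longest such match in the round has expectation at most
$$\sum_{v\ge1}\min\{1,K2^{-v}\}\le\log_2K+2.$$
The exposed prefix grows by at most this length plus $1+\Lambda$. Its expected growth per round is at most $5\log_2(2K)$. By (5) and Markov's inequality, the last digit is exposed with probability at most $1/4$. Lemma 5 applies with $q=1$. $\square$

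## C Proof of Theorem 3

Only the stored height modulo $\ell$ makes the number of states exceed $O(m)$. We replace it with a procedure $\mathrm{Clock}$ that has constantly many states and flips no unknown coin. Let $M$ be large, and put
$$z_h=\frac{2^{(h\bmod\ell)+1}}{2^\ell+1}.$$
Then $z_{h+1}=\min\{2z_h,\,2-2z_h\}$. Moreover, $z_h>1/2$ when $h\equiv\ell-1\pmod\ell$, and $z_h<1/2$ otherwise.

**The clock.** At height zero, $\mathrm{Clock}$ returns a bit with odds $M^{-z_0}$ of being $+1$. At a positive height, let $w$ be the odds of its children. It draws two independent bits.

1. It calls pairs of children until they agree. The common value has odds $w^2$.
2. It draws another such bit and negates it. It accepts $-1$ always and $+1$ with probability $M^{-2}$, repeating on rejection. The result has odds $M^{-2}w^{-2}$.

It returns $+1$ if either bit is $+1$. The resulting odds are
$$w^2+M^{-2}w^{-2}+M^{-2}.$$
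For fixed $d$ and $\ell$, induction shows that the odds at height $h$ are $M^{-z_h+o(1)}$ as $M\to\infty$.

**Recognizing marks.** Each $\mathrm{Guess}$ or $\mathrm{Bit}$ agent begins by calling $\mathrm{Clock}$. A refusal identifies height zero. Otherwise it accepts $+1$ always and $-1$ with probability $M^{-1/2}$, repeating on rejection. At height $h$, the accepted bit has odds $M^{1/2-z_{h-1}+o(1)}$. The agent treats its height as marked exactly when this bit is $-1$. Choose $M$ so that every verdict is wrong with probability at most $e^{-R/(2d)}$.

**The lower bounds.** In the corrected and ideal experiments, also overwrite these verdicts by the truth, and count wrong verdicts as misreadings. Each $\mathrm{Guess}$ or $\mathrm{Bit}$ agent has one verdict. The misreading bound in Lemma 4 therefore rises from $\delta/8$ to at most $\delta/4$.

All loops terminate almost surely, so a sufficiently large $L$ gives the required abort bound. The clock does not depend on $b$ and adds no flips. The rest of Appendix B is unchanged, and the harness has $O(m)$ states.

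Finally, take $m=1$ and $K=\lfloor c\,d/\log d\rfloor$ in Section B.4. Then $\ell=O(\log d)$. For small enough $c$ we have $J\ge12K$, so $q=1$. Lemma 5 gives expected gap at least $1/4$. $\square$
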